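# Nash Equilibria of Differential Games with Time-Dependent Density Constraints: Almost Sure Well-Posedness and Sharp Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differential games in which infinitely many firms revise the distribution of their outputs at every instant. The instantaneous interaction comes from a convex potential, which may be zero. The interaction through demand needs neither definiteness nor symmetry. It is only assumed to be causal and Lipschitz in the Cameron–Martin norm of a Gaussian payoff perturbation. If this perturbation is a fractional Brownian motion with any Hurst index in $(0,1)$, then for almost every path the game has exactly one noncooperative Nash equilibrium (NNE), possibly measure-valued. The NNE is stable, and all equilibria with piecewise constant strategies converge to it. Hence well-posedness is prevalent among $\alpha$-Hölder payoff paths for every $\alpha<1$. Among Lipschitz paths it can fail on an open set, already for two Cournot markets. For Brownian perturbations, linear demand dynamics, data that are Lipschitz in time, and equal revision intervals, cumulative strategies converge with order $3/4$, which is sharp in mean square. The constants depend on the strategy set only through its Gaussian width.

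## 1 Introduction

We fix $T>0$ and the following notation.

- $\mathbb V$: a separable Banach space of payoff profiles, with norm $\|\cdot\|$ and duality pairing $\langle\cdot,\cdot\rangle$.
- $\gamma$: a centered Gaussian measure on $\mathbb V$ with full support. The letters $g,g'$ denote independent samples of $\gamma$.
- $\mathcal H$: the Cameron–Martin space of $\gamma$, with norm $|\cdot|$. As usual $\mathbb V^*\subset\mathcal H\subset\mathbb V$, the pairing extends the inner product of $\mathcal H$, and $\langle g,k\rangle$ has law $N(0,|k|^2)$ for $k\in\mathcal H$.
- $S_\sigma f(x)=\mathbb Ef(x+\sigma g)$: Gaussian smoothing, so that $S_\sigma S_r=S_{\sqrt{\sigma^2+r^2}}$.
- $\vee$, $\wedge$: maximum and minimum, with $t^+=t\vee0$.

Gou et al. (2025) introduced dynamic Cournot games in which the strategy of a market is a probability density of production quantities. They proved existence, uniqueness and stability for densities that are constant or piecewise constant in time, under a definiteness condition on the payoff operator. They left open the case of densities that vary freely in time (their Remark 3.2). They also asked whether equilibria exist, and how to compute them, when the local term of the price vanishes (their Remark 4.1). The following version of their Example 1.1 contains both difficulties.

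**Example 1.1.** There are $n$ markets. At time $t$ the firms of market $i$ are distributed over quantities $x\in[a,b]$, $0<a<b$, with density $u_i(t,\cdot)$ and mean $m_i(t)$. Demand follows
$$\dot X_i=\varsigma_1X_i-\sum_jb_{ij}m_j+f_i(t),$$
where the matrix $(b_{ij})$ is arbitrary. A firm that produces $x$ earns at the rate
$$y_i(t,x)+x\big(\varsigma_3X_i(t)+\varsigma_4m_i(t)+\varsigma_5u_i(t,x)\big),\qquad \varsigma_4,\varsigma_5\le0. \tag{1.1}$$
The continuous function $y_i$ collects the exogenous parts of price and cost. In equilibrium, only the most profitable quantities are produced at almost every time.

For $\varsigma_5<0$ the density is a Lipschitz function of demand, and Picard iteration applies. Its estimates blow up as $\varsigma_5\to0$. For $\varsigma_4=\varsigma_5=0$ the response is discontinuous and multivalued, and the game becomes a differential variational inequality (DVI) of index one (Pang and Stewart, 2008). The uniqueness theorem of Stewart (2008) for such DVIs requires a symmetric positive definite interaction. For nonsymmetric interactions, uniqueness can fail (Bernard and El Kharroubi, 1991). Our first purpose is to determine for which data it holds nevertheless.

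Noise is known to restore uniqueness in many equations.

- In $\mathbb R^d$, Davie (2007) proved uniqueness for almost every Brownian path and any bounded drift.
- For fractional Brownian motion with Hurst index $H>1/2$, the theorems of Nualart and Ouknine (2002) and Catellier and Gubinelli (2016) require a drift of Hölder exponent above $1-1/(2H)$. So does the prevalence theory of Galeati and Gubinelli (2022). Discontinuous best replies are therefore excluded.
- In infinite dimensions, Da Prato et al. (2013) and Wresch (2017) treat measurable drifts with the help of a strongly dissipative linear operator. The games considered here have no such operator.

Our second purpose is to find how fast equilibria with piecewise constant densities approach the continuous-time equilibrium. For scalar equations with discontinuous drift, the optimal order based on point values of the noise is $3/4$ (Müller-Gronbach and Yaroslavtseva, 2022, 2023). In $\mathbb R^d$, the bound of Dareiotis et al. (2023) for drifts with jumps deteriorates as $d$ grows. Rauhögger (2025) obtains orders close to $3/4$ when the jumps lie on a smooth hypersurface. Best replies generally jump on sets with corners, in a space of infinite dimension.

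The contributions are as follows.

- **Well-posedness.** Suppose that the instantaneous interaction has a convex potential and that demand satisfies the Lipschitz Assumption 2.1. For every $H\in(0,1)$ and almost every fractional Brownian perturbation, there is exactly one NNE among all measurable strategy paths, and it is stable (Theorem 3.1). This gives prevalence in $C^\alpha$ for every $\alpha<1$, while Theorem 3.2 shows failure for Lipschitz data. To our knowledge, the range $H>1/2$ is new even in $\mathbb R^2$.
- **Computation.** For these paths, all piecewise constant equilibria converge to the NNE (Theorem 4.1). For $H=1/2$, equal intervals, Lipschitz unperturbed data and Assumption 2.2, the order is $3/4$ and cannot be improved (Theorems 4.2 and 4.3). The bounds are uniform in $\varsigma_4,\varsigma_5\le0$.
- **Method.** We bound the oscillation of best replies over a whole Cameron–Martin ball by one scalar function evaluated at its center. A single adapted trajectory then controls all other solutions.

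Several ideas are borrowed. Comparing arbitrary solutions with one good trajectory appears, for Sobolev fields, in Caravenna and Crippa (2021). Lemma 3.2 combines the dimension-free Harnack inequality of Wang (1997) with a dyadic freezing of the drift, as in stochastic sewing (Lê, 2020). Lemma 4.1 uses the decomposition of McLeish (1975) and a John–Nirenberg argument, as in Lê (2022).

Section 2 formulates the game. Section 3 proves well-posedness and its sharpness. Section 4 treats piecewise constant densities, and Section 5 lists what remains open.

## 2 Preliminaries

The set of strategy profiles is a nonempty, convex, weak\* compact set $U\subset\mathbb V^*$. Bounded weak\* convergent sequences converge in $L^2(\gamma)$. Hence $|\cdot|$ induces the weak\* topology on $U$, and $U$ is compact in $\mathcal H$. Its Gaussian width is
$$w=\mathbb E\max_{u\in U}\langle g,u\rangle<\infty .$$
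Taking the maximum over two points shows that $|u-u'|\le\sqrt{2\pi}\,w\le3w$ on $U$.

The instantaneous interaction is a proper, convex, lower semicontinuous function $R:U\to(-\infty,+\infty]$. Put
$$\phi(v)=\max_{u\in U}\big[\langle v,u\rangle-R(u)\big],\qquad e(v,u)=\phi(v)-\langle v,u\rangle+R(u)\ge0 .$$
The set of best replies is $\mathrm{BR}(v)=\{u\in U:e(v,u)=0\}$. Its elements are subgradients of the convex Lipschitz function $\phi$. The map $\mathrm{BR}$ has a closed graph and nonempty convex values, and we fix a Borel selection $\beta$. If $D$ is the diameter of $U$ in $\mathbb V^*$, then
$$e(v,u)\le e(v',u)+D\|v-v'\|. \tag{2.1}$$

Let $\mathcal U$ be the set of measurable paths $u:[0,T]\to U$, modulo null sets. It is complete for the distance $\|u-u'\|_1=\int_0^T|u_t-u'_t|\,dt$. The part of the payoff that is generated through demand is written $\Phi_t(u)$.

**Assumption 2.1.** The maps $\Phi_t:\mathcal U\to\mathcal H$ satisfy, for some $L\ge1$,
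$$|\Phi_t(u)-\Phi_s(u)|\le L|t-s|,\qquad |\Phi_t(u)-\Phi_t(u')|\le L\int_0^t|u_s-u'_s|\,ds .$$

The next condition is used only in Theorem 4.2.

**Assumption 2.2.** In addition, $|\Phi_t(u)-\Phi_t(u')|\le L\max_{t'\le t}\big|\int_0^{t'}(u_s-u_s')\,ds\big|$.

**Problem 2.1.** Given $y\in C([0,T],\mathbb V)$, find an NNE, that is, a path $\hat u\in\mathcal U$ such that
$$\hat u_t\in \mathrm{BR}\big(y_t+\Phi_t(\hat u)\big)\quad\text{for a.e. }t .$$

**Example 2.1.** (a) Let $\mathbb V=C([a,b])^n$, and let $U$ consist of all $n$-tuples of probability measures on $[a,b]$. Let the components of $g$ be independent Brownian motions in $x$, started from standard normal values and multiplied by any $\varepsilon>0$. Then $\mathcal H=H^1(a,b)^n$, and $|u|$ is the norm of $u$ as a functional on $\mathcal H$. Consider
$$\dot X_i=A_i(t)X_i+\sum_jB_{ij}(t)u_j(t)+f_i(t),\qquad \Phi_t(u)=\big(E_i(t)X_i(t)\big)_i ,$$
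with $X_i(0)\in H^1$ and $f_i\in C([0,T],H^1)$. Suppose that $A_i,E_i:H^1\to H^1$ and $B_{ij}:(H^1)^*\to H^1$ are bounded operators, Lipschitz in $t$. For instance, $B_{ij}$ may be any graphon operator with a $C^2$ kernel. Integrating $\int B_{ij}(u_j-u_j')\,ds$ by parts and applying Gronwall's inequality gives Assumptions 2.1 and 2.2.

Example 1.1 has this form, with
$$R(u)=\frac12\sum_i\Big(|\varsigma_4|m_i^2+|\varsigma_5|\int_a^bxu_i(x)^2dx\Big). \tag{2.2}$$
If $\varsigma_5<0$, we set $R(u)=+\infty$ unless every $u_i$ has an $L^2$ density. The first-order condition for $u\in \mathrm{BR}(v)$ says exactly that each $u_i$ is concentrated on the maximizers of (1.1).

(b) One may also perturb only the price intercepts. Suppose that the exogenous profit in Example 1.1 is $xy_i(t)-c_i(x)$, with $c_i$ continuous. Take $\mathbb V=\mathcal H=\mathbb R^n$, $U=[a,b]^n$ and $\Phi_t=\varsigma_3X(t)$. Let $R(m)$ be the least value of (2.2) plus total production cost among distributions with means $m$. The results below then concern the mean outputs.

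**Remark 2.1.** A single firm cannot move demand, so it maximizes its total profit by maximizing its profit rate. Problem 2.1 is thus the usual Nash condition. It corresponds to the variational inequality in Problem 3.1 of Gou et al. (2025) with the sign of the payoff reversed, because their inequality describes minimizing firms. The condition in their Problem 2.1 is weaker, since it only makes the payoff constant on the support.

**Definition 2.1.** For $\eta>0$, let $\mathcal E_\eta(y)$ be the set of $u\in\mathcal U$ for which some measurable $k:[0,T]\to\mathcal H$ satisfies
$$\sup_t|k_t|\le\eta,\qquad\int_0^Te\big(y_t+\Phi_t(u)+k_t,\,u_t\big)\,dt\le\eta^2 .$$
The game is *well posed at $y$* if the $\|\cdot\|_1$-diameter of $\mathcal E_\eta(y)$ tends to $0$ as $\eta\to0$.

By Assumption 2.1, $\Phi_t(u)$ depends only on $u|_{[0,t]}$. We can therefore construct, on successive intervals of length $\eta/L$, the *delayed reply*
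$$u_t^\eta=\beta(y_t+h_t^\eta),\qquad h^\eta_t=\Phi_{(t-\eta/L)^+}(u^\eta). \tag{2.3}$$
The path $h^\eta$ is $L$-Lipschitz, and $|h_t^\eta-\Phi_t(u^\eta)|\le\eta$. Thus $u^\eta\in\mathcal E_\eta(y)$.

**Lemma 2.1.** *Under Assumption 2.1, if the game is well posed at $y$, then it has exactly one NNE $\hat u$, and $u^\eta\to\hat u$. The paths at which the game is well posed form a Borel set.*

*Proof.* The sets $\mathcal E_\eta(y)$ shrink as $\eta\downarrow0$, so $u^\eta$ converges in $\mathcal U$ to some $\hat u$. Then $h^\eta_t\to\Phi_t(\hat u)$, and $u_t^\eta\to\hat u_t$ for a.e. $t$ along a sequence. Since $\mathrm{BR}$ has a closed graph, $\hat u$ is an NNE. Every NNE lies in every $\mathcal E_\eta(y)$, which gives uniqueness.

By (2.1), $\mathcal E_\eta(y')\subset\mathcal E_{2\eta}(y)$ for $y'$ near $y$. Hence $y\mapsto\inf_\eta\operatorname{diam}\mathcal E_\eta(y)$ is upper semicontinuous, and its zero set is Borel. ∎

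Problem 2.1 is deterministic, and probability serves only to measure sets of data. Let $\mathcal W$ be a two-sided $\mathbb V$-valued Wiener process with $\mathcal W_1\sim\gamma$. Let $(\mathcal F_t)$ be the completed filtration of its increments. For $H\in(0,1)$, the fractional Brownian motion is
$$W_t=\sqrt{2H}\int_{-\infty}^t\big[(t-s)^{H-1/2}-|s|^{H-1/2}1_{\{s<0\}}\big]\,d\mathcal W_s .$$
Its paths are $\alpha$-Hölder for every $\alpha<H$, and $W=\mathcal W$ when $H=1/2$. For $0\le s<t$,
$$W_t-\mathbb E[W_t|\mathcal F_s]\ \text{ is independent of }\mathcal F_s\text{ and has the law of }(t-s)^Hg. \tag{2.4}$$

We also use the Cameron–Martin formula (Bogachev, 1998). For $k\in\mathcal H$, $\sigma>0$ and Borel $f$ of at most linear growth,
$$S_\sigma f(x+k)=\mathbb E\Big[f(x+\sigma g)\exp\Big(\frac{\langle g,k\rangle}\sigma-\frac{|k|^2}{2\sigma^2}\Big)\Big]. \tag{2.5}$$
It shows that $S_\sigma f$ is differentiable along $\mathcal H$. By the Cauchy–Schwarz inequality,
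$$|\nabla S_\sigma f|^2\le\sigma^{-2}S_\sigma(f^2). \tag{2.6}$$

## 3 Existence, Uniqueness and Stability of Time-Dependent NNEs

### 3.1 Almost Sure Well-Posedness

For $r>0$ define the continuous function
$$G_r=\frac{S_r\phi-\phi}{r}.$$
The first lemma shows that $G_r(x)$ controls all approximate best replies within distance $r$ of $x$, and that its Gaussian averages are of order $r$.

**Lemma 3.1.** (i) *If $\bar u\in\mathrm{BR}(x)$, $u\in U$ and $|k|\le r$, then*
$$|u-\bar u|\le13\Big(G_r(x)+\frac{e(x+k,u)}r\Big).$$
(ii) *For $0\le\sigma\le\sigma'$ we have $0\le S_{\sigma'}\phi-S_\sigma\phi\le w(\sigma'-\sigma)$. In particular,*
$$0\le G_r\le w,\qquad S_\sigma G_r\le\frac{wr}{2\sigma}\quad(\sigma>0).$$

*Proof.* (i) We may assume that $e=e(x+k,u)$ is finite. Put $\psi(z)=\phi(x+z)-\phi(x)-\langle z,\bar u\rangle\ge0$. The definitions give
$$\phi(x+z)\ge\phi(x+k)-e+\langle z-k,u\rangle,\qquad\phi(x+k)\ge\phi(x)+\langle k,\bar u\rangle .$$
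Therefore $\psi(z)+e\ge\langle z-k,u-\bar u\rangle^+$. Take $z=rg$ and then expectations. With $\zeta$ standard normal, we obtain
$$rG_r(x)+e\ge r|u-\bar u|\,\mathbb E(\zeta-1)^+ .$$
The last expectation equals $0.0833\ldots>1/13$.

(ii) The lower bound is Jensen's inequality. The upper bound follows from
$$\phi(x+\sigma'g)\le\phi(x+\sigma g)+(\sigma'-\sigma)\max_{u\in U}\langle g,u\rangle .$$
Finally, $rS_\sigma G_r=S_{\sqrt{\sigma^2+r^2}}\phi-S_\sigma\phi\le wr^2/(2\sigma)$. ∎

The bound on averages survives the addition of any adapted Lipschitz drift. This is where we use $H<1$.

**Lemma 3.2.** *Let $f:\mathbb V\to[0,\infty)$ be bounded and continuous, with $S_\sigma f\le\lambda/\sigma$ for all $\sigma>0$. Let $h$ be an adapted $\mathcal H$-valued process with $L$-Lipschitz paths. There is a constant $\kappa=\kappa(H,L,T)$ such that, for $x\in\mathbb V$ and $0\le s<t\le T$,*
$$\mathbb E\big[f(x+W_t+h_t)\,\big|\,\mathcal F_s\big]\le\kappa\lambda\,(t-s)^{-H}.$$

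*Proof.* We may assume $\lambda>0$. Write $S_\sigma f=S_{\sigma/\sqrt2}F$, where $F=S_{\sigma/\sqrt2}f\le\sqrt2\lambda/\sigma$. Apply (2.5) to $F$, and use Hölder's inequality with exponents $1/(1-\theta)$ and $1/\theta$, where $\theta\in(0,1)$. This gives
$$S_\sigma f(z+k)\le\Big(\frac{\sqrt2\lambda}\sigma\Big)^{\theta}\big(S_\sigma f(z)\big)^{1-\theta}\exp\Big(\frac{|k|^2}{\theta\sigma^2}\Big). \tag{3.1}$$

For $j\ge0$ put
$$t_j=t-2^{-j}(t-s),\qquad\sigma_j=(t-t_j)^H,\qquad a_j=\frac{\sigma_0}\lambda\,\mathbb E\big[f(x+W_t+h_{t_j})\,\big|\,\mathcal F_s\big].$$
By (2.4), $a_0\le1$. Fix $j$ and let
$$\sigma=\sigma_{j+1},\qquad z=x+\mathbb E[W_t|\mathcal F_{t_{j+1}}]+h_{t_j},\qquad k=h_{t_{j+1}}-h_{t_j}.$$
Conditioning first on $\mathcal F_{t_{j+1}}$, we find
$$a_j=\frac{\sigma_0}\lambda\mathbb E[S_\sigma f(z)|\mathcal F_s],\qquad a_{j+1}=\frac{\sigma_0}\lambda\mathbb E[S_\sigma f(z+k)|\mathcal F_s].$$

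Choose $\theta_j=2^{-(j+1)(1-H)}$. Since $t_{j+1}-t_j=t-t_{j+1}$, we have $|k|/\sigma\le LT^{1-H}\theta_j$. Also $\sqrt2\sigma_0/\sigma\le2^{j+2}$. Hence (3.1) and Jensen's inequality yield
$$a_{j+1}\vee1\le(a_j\vee1)\exp\big(\theta_j\,(j+2+L^2T^{2-2H})\big).$$
The exponents are summable, so $\sup_ja_j\le\kappa(H,L,T)$. Let $j\to\infty$ and use dominated convergence. ∎

The next lemma replaces Gronwall's inequality. The function $d$ in it need not be adapted.

**Lemma 3.3.** *Let $p\ge1$, $\delta>0$, $r_0>0$ and $r_j=2^jr_0$. Let $\Gamma^j$, $j\ge1$, be continuous nondecreasing processes, adapted to a filtration $(\mathcal G_t)$, such that*
$$\mathbb E\big[\Gamma^j_{(s+\delta)\wedge T}-\Gamma^j_s\,\big|\,\mathcal G_s\big]\le2^{-p-4}\qquad(0\le s\le T). \tag{3.2}$$
*Then there is a random variable $Z$, whose $L^p$ norm is bounded in terms of $p$ and $T/\delta$, with the following property. Almost surely, $d(T)\le Zr_0$ for every continuous nondecreasing function $d$ such that $d(0)\le r_0$ and*
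$$d(t)\le d(s)+\frac{r_0}4+r_j(\Gamma_t^j-\Gamma_s^j)\quad\text{whenever }s\le t,\ j\ge1,\ d(t)\le r_j. \tag{3.3}$$

*Proof.* Inequality (3.2) also holds at stopping times, by discrete approximation from above and Fatou's lemma. Define $s_0=0$ and
$$s_j=T\wedge\inf\{t\ge s_{j-1}:\Gamma^j_t-\Gamma^j_{s_{j-1}}\ge1/4\}.$$
We claim that $d(s_j)\le r_j$ for all $j$. If this holds for $j-1$ but not for $j$, then $d(t)=r_j$ for some $t\in[s_{j-1},s_j]$. Now (3.3) gives $r_j\le r_j/2+r_0/4+r_j/4$, which is false. So we may take $Z=2^J$, where $J=\min\{j:s_j=T\}$.

Call step $j$ short if $s_j<T$ and $s_j-s_{j-1}\le\delta$. By Markov's inequality, this event has probability at most $2^{-p-2}$ given $\mathcal G_{s_{j-1}}$. If $J>j$, then at least $j-T/\delta$ of the first $j$ steps are short. A union bound gives
$$\mathbb P(J>j)\le2^j\,2^{-(p+2)(j-T/\delta)}=2^{(p+2)T/\delta}\,2^{-(p+1)j}.$$
This bounds $\mathbb E2^{pJ}$. ∎

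**Theorem 3.1.** *Let Assumption 2.1 hold. Let $H\in(0,1)$, $q\in C([0,T],\mathbb V)$ and $y=q+W$.*

(i) *Almost surely, the game is well posed at $y$. In particular, it has exactly one NNE $\hat u$.*

(ii) *For each $p\ge1$ and $\eta>0$ there is a random variable $Z_\eta$ such that, almost surely,*
$$\|u-\hat u\|_1\le Z_\eta\,\eta\qquad\text{for all }u\in\mathcal E_\eta(y).$$
*The $L^p$ norm of $Z_\eta$ is bounded in terms of $p,H,L,T$ and $w$ only.*

(iii) *The process $\Phi_t(\hat u)$ is adapted. Almost surely, $\mathrm{BR}(y_t+\Phi_t(\hat u))$ is a singleton for a.e. $t$.*

*Proof.* Fix $\eta>0$. The process $h^\eta$ of (2.3) is adapted and $L$-Lipschitz. Put $r_0=8L\eta$ and
$$\Gamma_t^j=\frac{13L}{r_j}\int_0^tG_{r_j}(y_s+h^\eta_s)\,ds .$$
Apply Lemma 3.2 at each time $t$, with $x=q_t$, $f=G_{r_j}$ and $\lambda=wr_j/2$. It gives
$$\mathbb E\big[\Gamma^j_{(s+\delta)\wedge T}-\Gamma^j_s\,\big|\,\mathcal F_s\big]\le\frac{13L\kappa w}{2(1-H)}\,\delta^{1-H}.$$
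So (3.2) holds for some $\delta=\delta(p,H,L,T,w)$. Let $Z$ be given by Lemma 3.3.

Now fix a path, take any $u\in\mathcal E_\eta(y)$ with its perturbation $k$, and set
$$d(t)=2\eta+L\int_0^t|u_s-u^\eta_s|\,ds .$$
Assumption 2.1 gives $|\Phi_t(u)+k_t-h_t^\eta|\le d(t)$. If $d(t)\le r_j$, then Lemma 3.1(i) applies at every time $t'\le t$, with center $y_{t'}+h^\eta_{t'}$ and radius $r_j$. Integration over $[s,t]$ gives
$$d(t)-d(s)\le r_j(\Gamma^j_t-\Gamma^j_s)+\frac{13L\eta^2}{r_j}.$$
The last term is less than $r_0/4$. Hence (3.3) holds, and $d(T)\le Zr_0$. It follows that
$$\operatorname{diam}\mathcal E_\eta(y)\le16Z\eta .$$
Along $\eta=2^{-m}$, the right-hand sides have summable expectations, so they tend to $0$ almost surely. Together with Lemma 2.1, this proves (i). It also proves (ii), because $\hat u\in\mathcal E_\eta(y)$.

The process $\Phi_t(\hat u)$ is the almost sure limit of $h^\eta_t$, so it is adapted. Put $V_t=y_t+\Phi_t(\hat u)$. Lemma 3.1(i) gives $\operatorname{diam}\mathrm{BR}(V_t)\le13G_r(V_t)$ for every $r>0$. Lemma 3.2 gives $\mathbb E\int_0^TG_r(V_t)\,dt=O(r)$. Letting $r\to0$ proves (iii). ∎

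**Remark 3.1.** Part (ii) contains stability with respect to the data. Let $u$ be any NNE for other data $\tilde y,\tilde\Phi$, with $\sup|\tilde\Phi-\Phi|\le\eta$ and $D\int_0^T\|\tilde y_t-y_t\|\,dt\le\eta^2$. Then $u\in\mathcal E_\eta(y)$ by (2.1). In the sense of (ii), the NNE is therefore Lipschitz stable in the demand equation and $\frac12$-Hölder stable in the payoff path.

**Example 3.1.** Consider Example 1.1 with $\varsigma_5=0$, in the setting of Example 2.1(a). By Theorem 3.1(iii), for almost every path and a.e. $t$, the measure $\hat u_i(t)$ is the only maximizer of a linear functional among probability measures with the same mean.

If its support had three points, mass could be shifted in both directions among three disjoint sets without changing total mass or mean. This would contradict uniqueness. So at most two quantities are produced in each market, and only one if $\varsigma_4=0$. The time-dependent game thus has a unique equilibrium in measures and none in densities.

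This equilibrium is the limit of the density equilibria as $\varsigma_5\uparrow0$. Indeed, $\phi_{\varsigma_5}$ increases to $\phi_0$, since $L^2$ densities are weak\* dense. By Dini's theorem, the convergence is uniform on compact sets. The payoffs $y_t+\Phi_t(u)$ lie in a compact set, because balls of $\mathcal H$ are compact in $\mathbb V$. A best reply for the parameter $\varsigma_5$ has gap at most $\phi_0-\phi_{\varsigma_5}$ in the limit game. The density equilibria therefore lie in $\mathcal E_\eta(y)$ with $\eta\to0$.

### 3.2 The Regularity Threshold

A Borel subset of a Banach space is *prevalent* if some tight probability measure gives full mass to all its translates (Hunt et al., 1992). A prevalent set is dense.

**Corollary 3.1.** *Under Assumption 2.1, for every $\alpha\in[0,1)$, the paths at which the game is well posed are prevalent in $C^\alpha([0,T],\mathbb V)$.*

*Proof.* Choose $H\in(\alpha,1)$. The law of $W$ is tight in $C^\alpha$, since it is carried by the separable closure of the piecewise linear paths with dyadic nodes. Apply Lemma 2.1 and Theorem 3.1(i) to every $q\in C^\alpha$. ∎

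The corollary fails for Lipschitz paths. The following game is of the type in Example 2.1(b), with two markets and quantities measured from $a$. Its mechanism is familiar from piecewise smooth dynamics: sliding motion carries an open set of data to a point of nonuniqueness (Colombo and Jeffrey, 2011).

**Theorem 3.2.** *Let $\mathbb V=\mathbb R^2$, $U=[0,1]^2$, $R=0$, $T=2$ and*
$$\Phi_t(u)=M\int_0^tu_s\,ds,\qquad M=\begin{pmatrix}-2&2\\-8&4\end{pmatrix}.$$
*For every $y$ sufficiently close in Lipschitz norm to $y^0_t=(-t,\,1-t)$, the game has a continuum of NNEs.*

*Proof.* Put $v=y+\Phi(u)$. An NNE must have $u_i=1$ where $v_i>0$ and $u_i=0$ where $v_i<0$. There is no other condition. If $y$ is within $\varepsilon$ of $y^0$, then
$$\dot v=Mu-(1,1)+\zeta(t),\qquad|\zeta|\le\varepsilon,\qquad v(0)=(0,1)+O(\varepsilon).$$
We build an NNE in four phases.

1. While $v_1\ne0$, take $u=(1_{\{v_1>0\}},1)$. Then $\dot v_1=-\operatorname{sign}v_1+\zeta_1$. So $v_1$ vanishes after time $O(\varepsilon)$, while $v_2=1+O(\varepsilon)$.
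2. Take $u=((1+\zeta_1)/2,\,1)$. Then $v_1$ stays at $0$ and $\dot v_2=-1+O(\varepsilon)$. So $v$ reaches the origin at a time $t^*=1+O(\varepsilon)$.
3. Until any chosen time $\theta\in[t^*,2]$, take $u=M^{-1}((1,1)-\zeta)=(\frac14,\frac34)+O(\varepsilon)$. Then $v$ stays at the origin.
4. After $\theta$, take $u=0$. Both components of $v$ become and remain negative.

Different values of $\theta$ give different NNEs. ∎

## 4 Piecewise Constant Density

Let $0=T_0<\dots<T_l=T$ be a partition of mesh $\tau$, and let $I_m=[T_m,T_{m+1})$. Write $m(t)=m$ for $t\in I_m$. Fix a probability measure $\nu$ on $[0,1]$. For a continuous path $v$, put
$$\bar v_m=\int_0^1v\big(T_m+\theta(T_{m+1}-T_m)\big)\,\nu(d\theta).$$

**Problem 4.1.** Find $u\in\mathcal U$, equal to a constant $u^m$ on each $I_m$, such that
$$u^m\in\mathrm{BR}\big(\bar y_m+\overline{\Phi(u)}_m+k^m\big)\quad\text{for some }k^m\in\mathcal H\text{ with }|k^m|\le L\tau .$$

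**Remark 4.1.** Problem 4.1 covers three schemes.

(i) For Lebesgue $\nu$ and $k^m=0$, it describes the piecewise constant NNEs of Gou et al. (2025, Section 5), without terminal payments and with the convention of Remark 2.1.

(ii) Their mixed equilibria are computed by letting each market maximize its aggregate profit in the current period. In Example 2.1(a), with $R$ given by (2.2), the map $u^m\mapsto\overline{\Phi(u)}_m$ is affine and its linear part has norm $O(\tau)$. So the first-order condition for such an equilibrium is Problem 4.1 with $2R$ in place of $R$, after increasing $L$.

(iii) For $\nu=\delta_0$ and $k^m=0$, the scheme is explicit and needs one best reply per period. If $\Phi_t(u)=M\int_0^tu_s\,ds$ and $y=x+W$, it is the Euler scheme for $dV\in M\,\partial\phi(V)\,dt+dW$.

**Theorem 4.1.** *Under Assumption 2.1, Problem 4.1 has a solution with all $k^m=0$. If the game is well posed at $y$, then $\|u-\hat u\|_1\to0$ as $\tau\to0$, uniformly over all partitions and all solutions $u$.*

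*Proof.* Given $u^0,\dots,u^{m-1}$, the vector $\overline{\Phi(u)}_m$ is a continuous function of $u^m$. The Kakutani–Fan–Glicksberg theorem therefore gives a solution period by period.

For any solution, put $k_t=\overline{\Phi(u)}_m+k^m-\Phi_t(u)$ on $I_m$. Then $|k_t|\le2L\tau$. By (2.1), the gap at time $t$ is at most $D\omega(\tau)$, where $\omega$ is the modulus of continuity of $y$. Hence $u\in\mathcal E_\eta(y)$ with $\eta=2L\tau\vee(TD\omega(\tau))^{1/2}$. ∎

Some hypothesis on $y$ is needed. For $y=y^0$ in Theorem 3.2, each NNE constructed there solves Problem 4.1 on every partition that contains $1$ and $\theta$. Piecewise constant equilibria can thus have a continuum of limits.

For the rest of this section, $H=1/2$ and $T_m=m\tau$. Then $\bar W_m-W_{T_m}$ is independent of $\mathcal F_{T_m}$ and has the law of $\bar\sigma g$, for some $\bar\sigma\le\sqrt\tau$. We first estimate the quadrature error along a Wiener path.

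**Lemma 4.1.** *For every $p\ge1$ there is a constant $K_p$, depending only on $p$, such that for all $x\in\mathbb V$,*
$$\Big\|\max_{t\le T}\Big|\int_0^t\big[\beta(x+W_s)-\beta(x+\bar W_{m(s)})\big]ds\Big|\,\Big\|_{L^p}\le K_p\,w\,T^{1/4}\tau^{3/4}.$$

*Proof.* Let $\Lambda_m$ be the integral over $I_m$, so that $|\Lambda_m|\le3w\tau$. Write $\mathbb E_j=\mathbb E[\,\cdot\,|\mathcal F_{T_j}]$ and $P_s=S_{\sqrt s}$.

*Step 1: size of one term.* Fix $z\in\mathbb V$ and $\sigma\le\sqrt\tau$, and let $\sigma'=(2\tau-\sigma^2)^{1/2}\ge\sqrt\tau$. The convex function $\psi(v)=\phi(z+v)-\phi(z)-\langle v,\beta(z)\rangle$ is nonnegative. Therefore
$$\psi(\sigma g+\sigma'g')\ge\sigma'\,\langle g',\beta(z+\sigma g)-\beta(z)\rangle^+ .$$
Taking expectations gives
$$\mathbb E|\beta(z+\sigma g)-\beta(z)|\le4G_{\sqrt{2\tau}}(z).$$
Apply this to both terms of $\Lambda_m$, with $z=x+W_{T_m}$. Lemma 3.1(ii) gives $\mathbb EG_{\sqrt{2\tau}}(z)\le w(m+1)^{-1/2}$. Hence
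$$\mathbb E|\Lambda_m|^2\le3w\tau\,\mathbb E|\Lambda_m|\le24w^2\tau^2(m+1)^{-1/2}. \tag{4.1}$$

*Step 2: decay of conditional means.* Let $1\le k\le m$. We claim that
$$\mathbb E\,|\mathbb E_{m-k}\Lambda_m|^2\le w^2\tau^2k^{-3/2}m^{-1/2}. \tag{4.2}$$
With $z=x+W_{T_{m-k}}$, we have
$$\mathbb E_{m-k}\Lambda_m=\int_0^\tau\big(P_{k\tau+t}\beta-P_{k\tau+\bar\sigma^2}\beta\big)(z)\,dt .$$
For $s>0$, the vector $P_s\beta(z)$ is a subgradient of $P_s\phi$ at $z$. It therefore equals $\nabla P_s\phi(z)$.

Take $s\le s'$ in $[k\tau,(k+1)\tau]$. Put $c=k\tau/2$ and $f=P_{s'-c}\phi-P_{s-c}\phi$. Then $P_{s'}\beta-P_s\beta=\nabla P_cf$. Lemma 3.1(ii) gives
$$0\le f\le\frac{w\tau}{2\sqrt c},\qquad\mathbb EP_cf(z)=\big(P_{T_{m-k}+s'}\phi-P_{T_{m-k}+s}\phi\big)(x)\le\frac{w\tau}{2\sqrt{m\tau}}.$$
By (2.6),
$$\mathbb E|\nabla P_cf(z)|^2\le\frac1c\cdot\frac{w\tau}{2\sqrt c}\cdot\frac{w\tau}{2\sqrt{m\tau}}\le w^2k^{-3/2}m^{-1/2}.$$
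This proves (4.2).

*Step 3: the sum in $L^2$.* Put $Y_j=\sum_{m<j}\Lambda_m$. Then
$$Y_l=\sum_m\mathbb E\Lambda_m+\sum_{k\ge0}N_k,\qquad N_k=\sum_{k\le m<l}(\mathbb E_{m-k+1}-\mathbb E_{m-k})\Lambda_m .$$
The terms of $N_k$ are orthogonal for fixed $k$. They are also orthogonal for fixed $m$. By (4.1),
$$\|N_0\|_{L^2}^2+\|N_1\|_{L^2}^2\le48w^2\tau^2l^{1/2}.$$
By (4.2), for every integer $J\ge1$,
$$\sum_{k>J}\|N_k\|_{L^2}^2\le\sum_{m>J}\mathbb E|\mathbb E_{m-J}\Lambda_m|^2\le2w^2\tau^2J^{-3/2}l^{1/2}.$$
The Cauchy–Schwarz inequality now gives
$$\sum_{J<k\le2J}\|N_k\|_{L^2}\le\sqrt2\,w\tau l^{1/4}J^{-1/4},$$
which is summable over $J=1,2,4,\dots$. Finally, (4.2) with $k=m$ gives $|\mathbb E\Lambda_m|\le w\tau/m$ for $m\ge1$. Altogether,
$$\|Y_l\|_{L^2}\le\Delta:=Kw\tau l^{1/4}=KwT^{1/4}\tau^{3/4},$$
with an absolute constant $K\ge3$.

*Step 4: the maximum in $L^p$.* The last bound is uniform in $x$. By the Markov property, $\mathbb E_j|Y_l-Y_j|^2\le\Delta^2$. So the martingale $\tilde Y_j=\mathbb E_jY_l$ satisfies
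$$|\tilde Y_j-Y_j|\le\Delta,\qquad|\tilde Y_{j+1}-\tilde Y_j|\le3\Delta,\qquad\mathbb E_j|\tilde Y_l-\tilde Y_j|^2\le\Delta^2 .$$
By Doob's inequality, after any stopping time $\tilde Y$ moves by more than $2\Delta$ with conditional probability at most $1/4$. When it first does so, it has moved by at most $5\Delta$. Iteration gives
$$\mathbb P\Big(\max_j|\tilde Y_j-\tilde Y_0|>5i\Delta\Big)\le4^{-i}\qquad(i=1,2,\dots).$$
Times between grid points add at most $3w\tau$, and the lemma follows. ∎

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, with $H=1/2$ and $T_m=m\tau$. Let $y=q+W$, where $q_t-q_s\in\mathcal H$ and $|q_t-q_s|\le L|t-s|$. For every $p\ge1$ there is a random variable $Z_\tau$ such that, almost surely, every solution $u$ of Problem 4.1 satisfies*
$$\max_{t\le T}\Big|\int_0^t(u_s-\hat u_s)\,ds\Big|\le Z_\tau\,\tau^{3/4},\qquad\max_{t\le T}|\Phi_t(u)-\Phi_t(\hat u)|\le LZ_\tau\,\tau^{3/4}.$$
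*The $L^p$ norm of $Z_\tau$ is bounded in terms of $p,L,T$ and $w$ only.*

*Proof.* The second inequality follows from the first by Assumption 2.2. The first error never exceeds $3wT$. We may therefore assume that $\tau\le1$ is small in terms of $p,L,T,w$. After moving $q_t-q_0$ into $\Phi_t$ and doubling $L$, we may also assume that $q$ is constant.

*Step 1: consistency.* Put $h_t=\Phi_t(\hat u)$ and $V=q+W+h$, and define
$$\tilde u_t=\beta(\bar V_{m(t)}),\qquad\rho=\max_{t\le T}\Big|\int_0^t(\hat u_s-\tilde u_s)\,ds\Big| .$$
By Theorem 3.1(iii), $h$ is adapted and $\hat u_t=\beta(V_t)$ for a.e. $t$. Also $V_0$ is deterministic and $|\dot h|\le L$.

Girsanov's theorem gives an equivalent probability $\tilde{\mathbb P}$ under which $V-V_0$ is a Wiener process, with $\tilde{\mathbb E}(d\mathbb P/d\tilde{\mathbb P})^2\le e^{L^2T}$. By Lemma 4.1 and the Cauchy–Schwarz inequality, each moment of $\rho/\tau^{3/4}$ under $\mathbb P$ is bounded in terms of its order, $L$, $T$ and $w$.

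*Step 2: comparison.* Let $u$ be any solution of Problem 4.1. Put
$$x_m=q+\bar W_m+h_{T_m},\qquad d(t)=2L\tau+L\rho+L\int_0^t|u_s-\tilde u_s|\,ds .$$
The error to be estimated is at most $d(T)/L$. Assumptions 2.1 and 2.2 give
$$\big|\overline{\Phi(u)}_m+k^m-h_{T_m}\big|\le2L\tau+|\Phi_{T_m}(u)-\Phi_{T_m}(\hat u)|\le d(T_m),$$
and $|\bar V_m-x_m|\le L\tau\le d(T_m)$.

Thus, on $I_m$, both $u$ and $\tilde u$ are best replies at points within $d(T_m)$ of $x_m$. If $d(T_m)\le r$, Lemma 3.1(i) yields $|u-\tilde u|\le26G_r(x_m)$ on $I_m$. Consequently, for any $r_0>0$, condition (3.3) holds with
$$\Gamma^j_t=\frac{26L}{r_j}\int_0^tG_{r_j}(x_{m(s)})\,ds .$$
These processes do not depend on $u$. They are adapted to $\mathcal G_t=\mathcal F_{T_{m(t)+1}}$, with $\mathcal G_T=\mathcal F_T$.

*Step 3: verification of (3.2).* We have $\mathbb E[G_r(x_m)|\mathcal F_{T_m}]=S_{\bar\sigma}G_r(V_{T_m})$. The function $S_{\bar\sigma}G_r$ satisfies the hypothesis of Lemma 3.2 with $\lambda=wr/2$. So for $m\ge m(s)+2$,
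$$\mathbb E[G_r(x_m)\,|\,\mathcal G_s]\le\frac{\kappa wr}{2\sqrt{(m-m(s)-1)\tau}} .$$
For the two indices $m(s)$ and $m(s)+1$, we use $G_r\le w$. Summation gives
$$\mathbb E\big[\Gamma^j_{(s+\delta)\wedge T}-\Gamma^j_s\,\big|\,\mathcal G_s\big]\le26Lw\Big(\frac{2\tau}{r_0}+\kappa\sqrt\delta\Big).$$
If $r_0\ge\tau^{3/4}$, and $\tau,\delta$ are small in terms of $p,L,T,w$, this is at most $2^{-2p-4}$.

*Step 4: conclusion.* For each integer $i\ge0$, apply Lemma 3.3 with exponent $2p$ and $r_0=3L2^i\tau^{3/4}$. This gives random variables $Z^{(i)}$ that are uniformly bounded in $L^{2p}$.

Let $\iota$ be the least $i\ge0$ with $\rho\le2^i\tau^{3/4}$. Then $d(0)\le3L2^\iota\tau^{3/4}$, and therefore
$$d(T)/L\le Z_\tau\tau^{3/4},\qquad Z_\tau=3\cdot2^\iota Z^{(\iota)} .$$
Finally,
$$\|Z_\tau\|_{L^p}\le3\sum_i2^i\,\|Z^{(i)}\|_{L^{2p}}\,\mathbb P(\iota=i)^{1/(2p)}.$$
By Step 1, $\mathbb P(\iota=i)=O(2^{-4pi})$. The series is thus bounded in terms of $p,L,T,w$. ∎

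The order cannot be improved, even for one market facing an exogenous price.

**Theorem 4.3.** *Let $\mathbb V=\mathbb R$, $\gamma=N(0,1)$, $U=[0,1]$, and $R=0$, $\Phi=0$, $q=0$. Take $H=1/2$, Lebesgue $\nu$, $k^m=0$, and $l\ge2$ equal intervals. Then the solution $u$ of Problem 4.1 satisfies*
$$\Big\|\int_0^T(u_t-\hat u_t)\,dt\Big\|_{L^2}\ge c\,T^{1/4}\tau^{3/4}$$
*with an absolute constant $c>0$.*

*Proof.* Here $\hat u_t=1_{\{W_t>0\}}$ and $u^m=1_{\{\bar W_m>0\}}$ almost surely. So $u$ is measurable with respect to the $\sigma$-field $\mathcal S$ generated by all $W_{T_m}$ and $\bar W_m$. Given $\mathcal S$, the restrictions of $W$ to the intervals $I_m$ are independent. By Brownian scaling, the mean square error is at least
$$\sum_m\mathbb E\operatorname{Var}\Big(\int_{I_m}\hat u_t\,dt\,\Big|\,\mathcal S\Big)=\tau^2\sum_m\mathbb E\chi\big(W_{T_m}/\sqrt\tau\big),$$
where
$$\chi(z)=\mathbb E\operatorname{Var}\Big(\int_0^11_{\{z+W_s>0\}}ds\ \Big|\ W_1,\int_0^1W_s\,ds\Big).$$

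We show that $\chi(z)>0$ for every $z$. Choose $\varphi\in C_c^\infty(0,1)$ with zero integral, such that $\{\varphi>0\}$ and $\{\varphi<0\}$ have different measures. Suppose $\chi(z)=0$. Then the occupation time is a function of the two conditioning variables. By the Cameron–Martin theorem, it is almost surely unchanged when $j\varphi$, $j\in\mathbb Z$, is added to $W$. Letting $j\to\pm\infty$ forces the two measures to be equal, a contradiction.

For $m\ge1$, the density of $W_{T_m}/\sqrt\tau$ on $[-1,1]$ is at least $(2\pi em)^{-1/2}$. The sum is therefore at least a positive constant times $\tau^2l^{1/2}=T^{1/2}\tau^{3/2}$. ∎

## 5 Conclusions

Under a convex instantaneous interaction and Assumption 2.1, games with time-dependent densities are well posed at almost every $\alpha$-Hölder payoff path, for each $\alpha<1$. No definiteness of the demand interaction is needed, and the local price term may vanish. The statement is false for Lipschitz paths. Wherever the game is well posed, all piecewise constant equilibria converge to its NNE. Under the hypotheses of Theorem 4.2, they do so with the sharp order $3/4$.

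Three questions remain.

(i) For $H\ne1/2$, scaling suggests the order $(1+H)/2$. We have not proved this.

(ii) Lemma 3.1 uses the potential $R$. It does not cover nonsymmetric instantaneous interactions, although the interaction through demand may be nonsymmetric.

(iii) Cooperative markets that plan over the whole horizon lead to a forward–backward system, which is outside Assumption 2.1. Generic uniqueness is doubtful there, since related first-order mean field games have several solutions on open sets of data (Bressan and Nguyen, 2022).
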